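\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\NE}{\textsc{ne}\xspace}
\newcommand{\PoA}{\text{PoA}\xspace}
\newcommand{\ind}{\mathbf{1}}

\title{Non-Bridge Links and Distance Layers in Equilibria\\ of the Network Creation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{sum classic network creation game} of Fabrikant et al., each of $n$ players pays $\alpha$ for every link she buys, plus the sum of her distances to the other players. \`Alvarez and Messegu\'e proved that, in a Nash equilibrium whose diameter exceeds a certain constant, no player owns more than $\max(R,2n/\alpha+6)$ non-bridge links, where $R$ is a constant. They also proved that the distances from every node concentrate in a common window. We strengthen both results, for every $\alpha>0$ and with no assumption on the diameter.

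(i) There are \emph{three} consecutive distances, the same for all nodes, at which every node sees all but $8\alpha/3$ nodes. The earlier bound needed five distances and left out up to $4\alpha$ nodes. Two distances do not suffice.

(ii) Every player, with at most one exception, owns at most $n/\alpha+5$ non-bridge links. This is optimal up to the additive constant. The remaining player owns at most $(1+1/e)\,n/\alpha+O(1+\sqrt{n/\alpha})$ non-bridge links, so the leading constant drops from $2$ to less than $1.37$ for all players.
\end{abstract}

\section{Introduction}

The \emph{sum classic network creation game} of Fabrikant et al.\ \cite{FLMPS} describes a network built by selfish agents, who weigh the price of their links against their distances to everybody else. Most work on the game concerns its \emph{Nash equilibria} (\NE) and its \emph{Price of Anarchy} (\PoA), the worst ratio between the total cost of an equilibrium and the least possible total cost. For a long time the \PoA was conjectured to be constant. Alimi et al.\ \cite{ABGL} recently refuted this with equilibria of arbitrarily large diameter. Equilibria are thus more varied than expected, and it is natural to ask what they all have in common. We consider two questions of this kind, both studied by \`Alvarez and Messegu\'e \cite{AM20}. How concentrated are the distances in an equilibrium? How many links lying on cycles can a single player own?

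We begin by fixing the notation.

\subsection{Model and definitions}

The game is given by a set $V$ of $n\ge2$ players, also called nodes, and a price $\alpha>0$. Each player $u$ chooses a set $s_u\subseteq V\setminus\{u\}$ and \emph{owns} the links $uw$ with $w\in s_u$. These links form an undirected graph $G$ on $V$ with distance function $d$. The cost of $u$ is $\alpha|s_u|+D(u)$, where $D(u)=\sum_{z\in V}d(u,z)$. The profile is a \NE if no player can lower her cost by changing her own set. It is a \emph{buying} \NE if no player can do so by enlarging her set. We then call $G$, with its ownership of links, a (buying) \NE graph. Every \NE is a buying \NE, and every buying \NE graph is connected. In a \NE no link has two owners.

We write $N(u)$ for the set of neighbours of $u$, and $B_j(u)=\{z\mid d(u,z)\le j\}$. For $T\subseteq V$ we put $d(T,z)=\min_{w\in T}d(w,z)$, which is $\infty$ if $T=\emptyset$, and $B_j(T)=\{z\mid d(T,z)\le j\}$. A \emph{median} is a node minimising $D$. A \emph{bridge} is a link that lies on no cycle. For a player $u$ let
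\[
K_u=\{w\in s_u\mid uw\text{ is not a bridge}\},\qquad k_u=|K_u|,\qquad F_u=N(u)\setminus K_u .
\]
Bridges have to be left out of the count, because the centre of a star can own $n-1$ links in equilibrium for every $\alpha\ge1$.

Finally, $x_+=\max(x,0)$. In a buying \NE graph,
\begin{equation}\label{eq:buy}
\sum_{z\in V}\bigl(d(u,z)-d(w,z)-1\bigr)_+\le\alpha\qquad\text{for all }u,w\in V.
\end{equation}
Indeed, the sum vanishes if $d(u,w)\le1$, and otherwise it is the distance that $u$ saves by buying the link $uw$.

\subsection{Historical overview}

For every fixed $\delta>0$ the \PoA is constant when $\alpha=O(n^{1-\delta})$ \cite{DHMZ} and when $\alpha>(1+\delta)n$ \cite{AM23}. For $\alpha>2n$ every \NE graph is a tree \cite{DV}. Demaine et al.\ \cite{DHMZ} proved the general upper bound $2^{O(\sqrt{\log n})}$. The equilibria of Alimi et al.\ \cite{ABGL} give the lower bound $\Omega(\sqrt{\log n/\log\log n})$ for infinitely many $n$ and suitable prices $\alpha=o(n)$.

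Distance-uniformity entered the subject through the work of Alon et al.\ \cite{ADHL} on swap equilibria. A graph is \emph{$\epsilon$-distance-almost-uniform} if there is an integer $r$ such that every node has at least $(1-\epsilon)n$ nodes at distance $r$ or $r+1$. Such graphs can have superlogarithmic diameter \cite{LLM}. \`Alvarez and Messegu\'e \cite{AM17} showed that the fourth power of a \NE graph is $(4\alpha/n)$-distance-almost-uniform when $\alpha<n/C$ with $C>4$. They extended this in \cite{AM20}: for every buying \NE graph there is an $r$ such that, for each integer $x\ge2$, every node has at most $4\alpha/(x-1)$ nodes at a distance outside $[r-x,r+x]$. The narrowest window covered by these results consists of five distances.

The number of links was first controlled on average. As noted in \cite{AM20}, the results of Albers et al.\ \cite{AEEMR} bound the average degree of a biconnected component by $2n/\alpha+4$. The main theorem of \cite{AM20} treats each player separately. It gives constants $R$ and $D_0$ such that
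\begin{equation}\label{eq:old}
k_v\le\max\Bigl(R,\frac{2n}{\alpha}+6\Bigr)\qquad\text{for every player $v$ of a \NE graph of diameter larger than $D_0$.}
\end{equation}
Without the hypothesis on the diameter, the same paper bounds the number of links that a player owns in one biconnected component by $O(1+n^2/\alpha^2)$. It also observes that the bound $n/\alpha+1$ holds for the nodes of the component that lie in the last distance layer of a node minimising $D$ over the component, and that this argument does not extend directly to the other nodes. To our knowledge these bounds have not been improved since.

\subsection{Our contribution}

The following upper bounds hold for every $\alpha>0$ and every diameter.

(i) In Sect.~\ref{sec:dist} we show that every buying \NE graph has an index $r$ such that each node sees at least $n-8\alpha/3$ nodes at distance $r-1$, $r$ or $r+1$. Hence the square of the graph is already $\frac{8\alpha}{3n}$-distance-almost-uniform. Neither the number three nor the exponent two can be lowered. For wider windows our bound is less than half of the one in \cite{AM20}.

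(ii) In Sect.~\ref{sec:links} we show that in every \NE graph the bound $2n/\alpha+O(1)$ of \eqref{eq:old} holds for any \emph{two} players together. Moreover, $k_u\le n/\alpha+5$ unless $u$ is the unique median. Both bounds are optimal up to the additive constant. For every player, a unique median included, we prove $k_v\le2n/\alpha+4$ and $k_v\le(1+1/e)n/\alpha+O(1+\sqrt{n/\alpha})$. We do not know whether the constant $1+1/e$ is optimal.

\section{Distance-uniformity in three layers}\label{sec:dist}

Inequality \eqref{eq:buy} says that the distance vectors of any two nodes differ by at most one in each coordinate, up to a total error of $\alpha$ in each direction. This is also the starting point of \cite{AM17,AM20}. We show that one of the two vectors can be replaced by a \emph{constant} vector, with no increase in the error.

\begin{proposition}\label{prop:rho}
For every buying \NE graph there is a real number $\rho>1$ such that every node $u$ satisfies
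\[
\sum_{z\in V}\bigl(\rho-d(u,z)-1\bigr)_+\le\alpha\qquad\text{and}\qquad\sum_{z\in V}\bigl(d(u,z)-\rho-1\bigr)_+\le\alpha .
\]
\end{proposition}

\begin{proof}
The function $\rho\mapsto\max_u\sum_z(\rho-d(u,z)-1)_+$ is continuous, vanishes at $\rho=1$ and tends to infinity. Choose $\rho>1$ at which it equals $\alpha$. This gives the first inequality.

Let $p$ be a node attaining the maximum, and let $Z=\{y\mid d(p,y)+1<\rho\}$. Then $Z\neq\emptyset$ and $\sum_{y\in Z}(d(p,y)+1)=\rho|Z|-\alpha$. For any node $z$, inequality \eqref{eq:buy} for the pair $(z,p)$ gives
\[
\sum_{y\in Z}d(z,y)\le\sum_{y\in Z}\bigl(d(p,y)+1\bigr)+\alpha=\rho|Z| .
\]
So every node has average distance at most $\rho$ to $Z$. Since $x\mapsto x_+$ is nondecreasing and convex,
\[
\bigl(d(u,z)-\rho-1\bigr)_+\le\frac1{|Z|}\sum_{y\in Z}\bigl(d(u,z)-d(y,z)-1\bigr)_+ .
\]
Summing over $z$ and applying \eqref{eq:buy} to each pair $(u,y)$ gives the second inequality.
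\end{proof}

Rounding $\rho$ yields the main result of this section.

\begin{theorem}\label{thm:dist}
For every buying \NE graph there is an integer $r\geq 1$ such that, for every node $u$ and every integer $x\ge1$, at most $8\alpha x/(4x^2-1)$ nodes $z$ satisfy $|d(u,z)-r|>x$. In particular, every node has at least $n-8\alpha/3$ nodes at distance $r-1$, $r$ or $r+1$.
\end{theorem}

\begin{proof}
Write $\rho=r+\theta$ with $r$ an integer and $|\theta|\le1/2$. A node at distance at most $r-x-1$ from $u$ contributes at least $x+\theta$ to the first sum of Proposition~\ref{prop:rho}. A node at distance at least $r+x+1$ contributes at least $x-\theta$ to the second. The number of such nodes is therefore at most
\[
\frac{\alpha}{x+\theta}+\frac{\alpha}{x-\theta}=\frac{2\alpha x}{x^2-\theta^2}\le\frac{8\alpha x}{4x^2-1}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:square}
The square of every buying \NE graph is $\frac{8\alpha}{3n}$-distance-almost-uniform.
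\end{corollary}

\begin{proof}
The distance from $u$ to $z$ in $G^2$ is $\lceil d(u,z)/2\rceil$, and $\lceil(r+1)/2\rceil=\lceil(r-1)/2\rceil+1$.
\end{proof}

Our lower bounds all come from the \emph{clique of stars} of Albers et al.\ \cite{AEEMR}. Given integers $q\ge3$ and $\ell\ge2$, take a clique on $q$ \emph{centres}, and let each centre own links to $\ell-1$ leaves of its own. Each link of the clique is owned by one of its ends, chosen arbitrarily. Thus $n=q\ell$. We recall why this is an equilibrium.

\begin{lemma}[\cite{AEEMR}]\label{lem:stars}
The clique of stars is a \NE graph for $\alpha=\ell$.
\end{lemma}

\begin{proof}
A leaf owns nothing. It saves $\ell$ by a new link to a centre and at most $2$ by a link to a leaf, and several links save at most the sum of their separate savings. So a leaf cannot improve.

A centre $c$ must keep the links to its leaves. For any other star, with centre $c'$, consider what $c$ pays for links into the star plus its distances to the star. If $c'$ owns $cc'$, the present amount $2\ell-1$ is the least possible. Otherwise the present amount is $3\ell-1$. A strategy containing $c'$ pays at least $\alpha+1+2(\ell-1)=3\ell-1$. A strategy not containing $c'$ pays at least $2+(\ell-1)\min(3,\alpha+1)=3\ell-1$.
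\end{proof}

Take $\ell=\alpha=2$. Each centre has $n/2$ nodes at distance $1$, and each leaf has $n/2-1$ nodes at distance $3$. Any two consecutive distances therefore miss at least $n/2-1$ nodes as seen from some node, although $\alpha/n\to0$ as $q\to\infty$. So three layers are needed in Theorem~\ref{thm:dist}, and Corollary~\ref{cor:square} fails for $G$ itself, even if $8/3$ is replaced by any other constant.

\section{The number of non-bridge links of a player}\label{sec:links}

Throughout this section $G$ is a \NE graph. The argument has three steps.

(1) We show that a player can exchange all her non-bridge links for any other set of links, and that the outcome can be estimated from the distances of the \emph{original} graph, at an overhead of only $4\alpha$ (Subsect.~\ref{sub:replace}).

(2) Exchanging them for a link to a median settles all players but one (Subsect.~\ref{sub:allbutone}).

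(3) If the remaining player $v$ owns many more than $n/\alpha$ non-bridge links, then almost every node is the target of many links. Their owners must have a reason to keep them, and from these reasons we build a cheaper strategy for $v$ (Subsect.~\ref{sub:last}).

Together these steps prove the following theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold in every \NE graph, for every $\alpha>0$.
\begin{itemize}
\item[(a)] Any two distinct players $u,v$ satisfy $k_u+k_v\le 2n/\alpha+10$. Every player $u$ who is not the unique median satisfies
\[
k_u\le\frac n\alpha+5 .
\]
\item[(b)] Every player $v$ satisfies $k_v\le 2n/\alpha+4$ and
\[
k_v\le\Bigl(1+\frac1e\Bigr)\frac n\alpha+C\Bigl(1+\sqrt{\frac n\alpha}\,\Bigr).
\]
In particular, $k_v\le\max(R,\,1.37\,n/\alpha)$ for an absolute constant $R$.
\end{itemize}
\end{theorem}

In the clique of stars, one centre can own $q-1=n/\alpha-1$ links of the clique, as observed in \cite{AM20}, while a second centre owns $n/\alpha-2$. Hence both bounds in (a) are optimal up to the additive constant, whichever single player is exempted from the second one.

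\subsection{Replacing the non-bridge links}\label{sub:replace}

For a player $u$, a set $T\subseteq V\setminus\{u\}$ and a node $z\ne u$, define the \emph{loss}
\[
L_u(T,z)=\min\bigl\{2,\;1+d(T\cup F_u,z)-d(u,z)\bigr\}.
\]
The loss may be negative. The second term would be the change in the distance from $u$ to $z$ when $u$ replaces $K_u$ by $T$, if no shortest path from $T\cup F_u$ to $z$ went through $u$. To deal with the paths that do, we use two ideas from \cite{AM20}: a node far from $u$ reaches few nodes through $u$, and these nodes can be rerouted. The new point is that $u$ keeps some of her links, and that their price is charged to the same inequality as the detours.

\begin{proposition}\label{prop:replace}
For every player $u$ and every $T\subseteq V\setminus\{u\}$,
\[
\alpha k_u\le\alpha(|T|+4)+\sum_{z\ne u}L_u(T,z).
\]
\end{proposition}

\begin{proof}
Put $h(z)=d(u,z)$ and $m=\max_zh(z)$. Fix a shortest-path tree rooted at $u$. For $x\in N(u)$, let the \emph{branch} $Q_x$ consist of $x$ and its descendants. The branches partition $V\setminus\{u\}$. We first claim that
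\begin{equation}\label{eq:branch}
\alpha\le(2m-1)|Q_x|\qquad\text{for every }x\in K_u .
\end{equation}
As $ux$ is not a bridge, there is another link $yy'$ with $y\in Q_x$ and $y'\notin Q_x$. We have $y'\neq u$, because $x$ is the only neighbour of $u$ in $Q_x$. If $u$ deletes $ux$, the nodes outside $Q_x$ keep their tree paths. A node $z\in Q_x$ can be reached through $y'$, $y$ and $x$ by a walk of length
\[
h(y')+1+(h(y)-1)+(h(z)-1)\le h(z)+2m-1 .
\]
Since the deletion is not profitable, \eqref{eq:branch} follows.

Suppose that $m=1$. Then all losses are nonnegative, and $L_u(T,z)\ge1$ for $z\in K_u\setminus T$. If $K_u\ne\emptyset$, then $\alpha\le1$ by \eqref{eq:branch}, as every branch is a single node. So $\alpha k_u\le\alpha|T|+|K_u\setminus T|$, and the proposition holds.

Now suppose that $m\ge2$. Choose $w$ with $h(w)=m$, and let
\[
g(z)=\bigl(d(w,z)-h(z)-1\bigr)_+,\qquad A=\{z\ne u\mid d(w,z)=m+h(z)\}.
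\]
By \eqref{eq:buy}, $\sum_zg(z)\le\alpha$. On $A$ we have $g=m-1$. If $z\notin A\cup\{u\}$, then $d(w,z)\le m+h(z)-1$, and no shortest path from $w$ to $z$ contains $u$. Let
\[
J=\{x\in K_u\mid Q_x\subseteq A\},\qquad Q=\bigcup_{x\in J}Q_x .
\]
Since $2m-1\le3(m-1)$, inequality \eqref{eq:branch} gives
\begin{equation}\label{eq:kept}
\alpha|J|\le3\sum_{z\in Q}g(z).
\end{equation}

Let $u$ deviate to $(s_u\setminus K_u)\cup J\cup T\cup\{w\}$, and let $h'(z)$ be her new distance to $z$. She remains adjacent to all of $F_u\cup J$. Let $z\in Q_x$. There are three cases.

(A) If $x\in F_u\cup J$, then $h'(z)\le h(z)$. This covers every $z\in Q$.

(B) If $x\in K_u\setminus J$ and $z\notin A$, then $h'(z)\le1+d(w,z)\le h(z)+2+g(z)$.

(C) If $x\in K_u\setminus J$ and $z\in A$, pick $y\in Q_x\setminus A$. Go from $u$ to $w$, then along a shortest path to $y$, and then inside the branch through $x$ to $z$. This gives
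\[
h'(z)\le1+(m+h(y)-1)+(h(y)-1)+(h(z)-1)\le h(z)+3m-2\le h(z)+2+3g(z).
\]

Moreover, if $L_u(T,z)<2$, then $d(T\cup F_u,z)\le h(z)$. A shortest path from $T\cup F_u$ to $z$ then avoids $u$, so $h'(z)-h(z)\le L_u(T,z)$. Combining this with (A)--(C), the difference $h'(z)-h(z)$ is at most $L_u(T,z)$ for $z\in Q$, and at most $L_u(T,z)+3g(z)$ for every other $z\ne u$. As the deviation is not profitable,
\[
\alpha k_u\le\alpha(|J|+|T|+1)+\sum_{z\ne u}L_u(T,z)+3\sum_{z\notin Q}g(z).
\]
The result follows from \eqref{eq:kept} and $\sum_zg(z)\le\alpha$.
\end{proof}

\subsection{All players but one}\label{sub:allbutone}

Taking $T=\emptyset$ in Proposition~\ref{prop:replace} gives
\begin{equation}\label{eq:two}
k_u\le\frac{2n}\alpha+4\qquad\text{for every player }u.
\end{equation}
This is the first bound of Theorem~\ref{thm:main}(b), and it already removes both $R$ and $D_0$ from \eqref{eq:old}. Taking a single node for $T$ halves the bound.

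\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $u\ne v$. We have $L_u(\{v\},z)\le1+d(v,z)-d(u,z)$, so Proposition~\ref{prop:replace} gives
\begin{equation}\label{eq:single}
\alpha k_u\le5\alpha+n+D(v)-D(u).
\end{equation}
Adding the same inequality with $u$ and $v$ exchanged proves the first claim. If $u$ is not the unique median, some $v\ne u$ has $D(v)\le D(u)$, and the second claim follows.
\end{proof}

A third choice for $T$ is the neighbourhood of another node. This copying deviation also appears in \cite[Sect.~1.4]{ABGL}, where it explains why the choice of owners matters in that construction.

\begin{lemma}\label{lem:copy}
If $d(v,w)\ge2$, then $k_v\le n/\alpha+9+|F_w|$.
\end{lemma}

\begin{proof}
We have $v\notin N(w)$. The quantity $1+d(N(w),z)$ equals $d(w,z)$ for $z\ne w$, and equals $2$ for $z=w$. Hence
\[
\sum_{z\ne v}L_v(N(w),z)\le D(w)-d(w,v)+2-D(v)\le D(w)-D(v).
\]
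Proposition~\ref{prop:replace} gives $\alpha k_v\le\alpha(k_w+|F_w|+4)+D(w)-D(v)$. Finally, $\alpha k_w+D(w)-D(v)\le5\alpha+n$ by \eqref{eq:single}.
\end{proof}

Thus a unique median also owns only $n/\alpha+O(1)$ non-bridge links whenever some node at distance at least two from it has bounded degree. We need one more bound, which is useful for small prices.

\begin{lemma}\label{lem:half}
If $\alpha>1$, then $k_v\le n/2$ for every player $v$.
\end{lemma}

\begin{proof}
Let $W=V\setminus B_1(v)$ and $x\in K_v$. As $vx$ is not a bridge, $x$ has a neighbour other than $v$. If all such neighbours were adjacent to $v$, deleting $vx$ would raise $D(v)$ by only $1<\alpha$. So every $x\in K_v$ has a neighbour in $W$.

Let $v$ deviate to $(s_v\setminus K_v)\cup W$. Her distance grows by one to each node of $K_v$, drops by at least one to each node of $W$, and is unchanged on $F_v$. Hence $0\le(\alpha-1)(|W|-k_v)$, and $k_v\le|W|\le n-k_v$.
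\end{proof}

\subsection{The remaining player}\label{sub:last}

It remains to prove the second bound of Theorem~\ref{thm:main}(b). Fix any player $v$, and put $\lambda=n/\alpha$ and $\epsilon=\lambda^{-1/2}$. If $\alpha\le1$, then $k_v\le n\le\lambda$. If $\lambda<4$, then $k_v\le12$ by \eqref{eq:two}. So we may assume throughout this subsection that
\begin{equation}\label{eq:assume}
\alpha>1,\qquad\lambda\ge4,\qquad k_v\ge(1+1/e)\lambda+2\sqrt\lambda+11 .
\end{equation}
Our goal is then
\begin{equation}\label{eq:goal}
\alpha k_v\le(1+1/e)\,n+O(\epsilon n).
\end{equation}
All implied constants are absolute. We often use the relations $\epsilon\le1/2$, $\epsilon\lambda=\sqrt\lambda$ and $1<\alpha<\alpha/\epsilon=\epsilon n$.

We first find a set $S$ of nodes which is cheap to link to, and which is almost as close to everything as any single node other than $v$.

\begin{lemma}\label{lem:S}
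There are an integer $r\ge2$ and a set $S\subseteq V\setminus\{v\}$ with $|S|\le1+\sqrt\lambda$ such that:
\begin{itemize}
\item[(P1)] $|B_{r-2}(u)|\le2\epsilon n$ for every node $u$;
\item[(P2)] $|B_{r-1}(u)\setminus B_{r-1}(S)|\le\epsilon n$ for every node $u\ne v$;
\item[(P3)] $|V\setminus B_r(S)|\le\epsilon n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r$ be the least integer such that $|B_{r-1}(p)\setminus\{v\}|\ge\epsilon n$ for some node $p$. Since $1<\epsilon n\le n-1$, this integer exists and $r\ge2$. Its minimality gives (P1).

Let $Z=B_{r-1}(p)\setminus\{v\}$ for such a node $p$. By \eqref{eq:buy} for the pair $(z,p)$, every node $z$ is at distance more than $r$ from at most $\alpha$ nodes of $Z$. By averaging, some $y\in Z$ satisfies $|V\setminus B_r(y)|\le\alpha n/|Z|\le\epsilon n$. Start with $S=\{y\}$, so that (P3) holds. While some $u\ne v$ violates (P2), add it to $S$. Each addition enlarges $B_{r-1}(S)$ by more than $\epsilon n$ nodes, so there are at most $1/\epsilon=\sqrt\lambda$ additions.
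\end{proof}

From now on $r$ and $S$ are those of Lemma~\ref{lem:S}. Notice that $\alpha(|S|+5)=O(\epsilon n)$. Define the disjoint sets
\[
X_1=B_{r-1}(S),\qquad X_2=V\setminus\bigl(X_1\cup B_{r-1}(v)\bigr),
\]
and put $x_i=|X_i|/n$. The next lemma disposes of the case in which $v$ has many neighbours.

\begin{lemma}\label{lem:bigdegree}
If $|N(v)|>2\epsilon n$, then $\alpha k_v\le\frac43n+O(\epsilon n)$.
\end{lemma}

\begin{proof}
By (P1) we have $r=2$. Let $W=V\setminus B_1(v)$ and $K'=K_v\setminus X_1$. The loss $L_v(S,z)$ is at most $1$ on $F_v$, on $K_v\cap X_1$ and on $W\cap B_2(S)$. By (P3) and Proposition~\ref{prop:replace},
\[
\alpha k_v\le n+|K'|+O(\epsilon n).
\]
So we may assume that $|K'|>n/3$. By \eqref{eq:two} we have $\alpha k_v\le2n+4\alpha\le3n$, and hence $\alpha\le9$.

By (P2), every node other than $v$ has at most $\epsilon n$ neighbours in $K'$. By \eqref{eq:buy} for the pair $(z,v)$, every $z\in W$ is at distance more than $2$ from at most $\alpha$ nodes of $K'$. Therefore
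\[
\sum_{y\in K'}\bigl(|N(y)|+|W\setminus B_2(y)|\bigr)\le\epsilon n^2+n+\alpha n\le3\epsilon n^2 ,
\]
and some $y\in K'$ has $|N(y)|+|W\setminus B_2(y)|\le9\epsilon n$.

Take $T=N(y)\setminus\{v\}$, so that $\alpha|T|=O(\epsilon n)$. No node of $W$ is adjacent to $v$, so $d(T,z)\le1$ for all $z\in W\cap B_2(y)$. Thus $L_v(T,z)\le0$ on $W\cap B_2(y)$, and also on $F_v$. Proposition~\ref{prop:replace} and Lemma~\ref{lem:half} now give $\alpha k_v\le2k_v+O(\epsilon n)\le n+O(\epsilon n)$.
\end{proof}

Since $4/3<1+1/e$, we assume from now on that $|N(v)|\le2\epsilon n$. Let $U$ be the set of nodes $w$ such that
\[
d(v,w)\ge\max(2,r-1),\qquad d(S,w)\le r,\qquad w\text{ is an end of at most $\sqrt\lambda$ bridges}.
\]
There are fewer than $n$ bridges, so at most $2\epsilon n$ nodes fail the last condition. Together with (P1), (P3) and the bound on $|N(v)|$, this gives
\begin{equation}\label{eq:U}
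|V\setminus U|=O(\epsilon n).
\end{equation}
For $w\in U$, let $I_w=\{u\notin S\cup\{v\}\mid w\in K_u\}$. Every node of $F_w$ is joined to $w$ by a bridge, or lies in $S\cup\{v\}$, or lies in $I_w$. So Lemma~\ref{lem:copy} and \eqref{eq:assume} give
\begin{equation}\label{eq:indegree}
|I_w|\ge(k_v-\lambda-9)-\sqrt\lambda-(\sqrt\lambda+2)\ge\lambda/e\qquad\text{for every }w\in U.
\end{equation}

The players in $I_w$ keep their links to $w$ although they could rely on $S\cup\{v\}$ instead. We deduce that a typical $w$ is close to about $\alpha$ or more nodes of $X_1\cup X_2$.

\begin{lemma}\label{lem:weights}
There are numbers $a_w,b_w\ge0$, for $w\in U$, such that
\begin{equation}\label{eq:balls}
|B_{r-2}(w)\cap X_1|\ge\alpha a_w,\qquad|B_{r-1}(w)\cap X_2|\ge\alpha b_w,
\end{equation}
and, with $\delta_w=(1-a_w-b_w)_+$,
\begin{equation}\label{eq:sums}
\frac1n\sum_{w\in U}\delta_w=O(\epsilon),\qquad\frac1n\sum_{w\in U}a_w\le e\,x_1^2+O(\epsilon),\qquad\frac1n\sum_{w\in U}b_w\le e\,x_2 .
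\end{equation}
\end{lemma}

\begin{proof}
Fix $u\notin S\cup\{v\}$. For each $z\ne u$ choose a shortest path from $u$ to $z$, and let $f_u(z)\in N(u)$ be its second node. For $w\in K_u$ define
\begin{align*}
a_{uw}&=\tfrac1\alpha\bigl|\{z\in X_1\mid d(u,z)=r-1,\ f_u(z)=w\}\bigr|,\\
b_{uw}&=\tfrac1\alpha\bigl|\{z\in X_2\mid d(u,z)=r,\ f_u(z)=w\}\bigr|.
\end{align*}
Let $M=\{w\in K_u\mid a_{uw}+b_{uw}<1\}$ and $T=(K_u\setminus M)\cup S\cup\{v\}$. We bound the losses $L_u(T,z)$.

If $f_u(z)\notin M$, then $f_u(z)\in T\cup F_u$ and the loss is at most $0$. By (P1)--(P3), at most $4\epsilon n$ nodes lie in
\[
B_{r-2}(u)\cup\bigl(B_{r-1}(u)\setminus X_1\bigr)\cup\bigl(V\setminus B_r(S)\bigr),
\]
and each of them has loss at most $2$. For any other node $z$ with $f_u(z)\in M$ there are three cases.

(A) If $z\in X_1$, then $d(u,z)\ge r-1$ and $d(S,z)\le r-1$. The loss is at most $1$, and it is positive only if $d(u,z)=r-1$.

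(B) If $z\in X_2$, then $d(u,z)\ge r$ and $d(S,z)\le r$. The loss is at most $1$, and it is positive only if $d(u,z)=r$.

(C) Otherwise $d(u,z)\ge r$ and $d(v,z)\le r-1$, so the loss is at most $0$.

As $|T|\le k_u-|M|+|S|+1$, Proposition~\ref{prop:replace} gives
\[
\alpha|M|\le\alpha(|S|+5)+8\epsilon n+\alpha\sum_{w\in M}(a_{uw}+b_{uw}).
\]
Dividing by $\alpha$, we obtain $\sum_{w\in K_u}(1-a_{uw}-b_{uw})_+=O(\epsilon\lambda)$.

Now sum over all pairs $(u,w)$ with $u\notin S\cup\{v\}$ and $w\in K_u$. For a fixed $u$, each $z$ is counted for at most one $w$. Hence
\begin{gather*}
\sum_{u,w}(1-a_{uw}-b_{uw})_+=O(\epsilon\lambda n),\qquad\sum_{u,w}b_{uw}\le\frac{n|X_2|}\alpha=\lambda nx_2,\\
\sum_{u,w}a_{uw}\le\frac1\alpha\sum_{z\in X_1}|B_{r-1}(z)|\le\frac{|X_1|(|X_1|+\epsilon n)+n}\alpha=\lambda n\bigl(x_1^2+O(\epsilon)\bigr).
\end{gather*}
The last line uses (P2) for $z\ne v$ and the trivial bound $n$ for $z=v$.

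For $w\in U$, let $a_w$ and $b_w$ be the averages of $a_{uw}$ and $b_{uw}$ over $u\in I_w$. The nodes counted by $a_{uw}$ are at distance $r-2$ from $w$, and those counted by $b_{uw}$ are at distance $r-1$. This proves \eqref{eq:balls}. By convexity, $\delta_w$ is at most the average of $(1-a_{uw}-b_{uw})_+$ over $u\in I_w$. So \eqref{eq:sums} follows from the three sums above and \eqref{eq:indegree}.
\end{proof}

Distances are symmetric, so we can read \eqref{eq:balls} in the other direction: a random subset of $X_1\cup X_2$ of density about $1/\alpha$ has a good chance of containing a node close to $w$. We offer $v$ such a subset. The analysis is the standard one for randomised rounding \cite{RT}, and it is the source of the term $1/e$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We have to prove \eqref{eq:goal}. For $w\in U$ put $\eta_w=(1-b_w)_+\in[0,1]$, and let $\eta=\frac1n\sum_{w\in U}\eta_w\in[0,1]$. We have $b_w\ge1-\eta_w$ and $a_w\ge\eta_w-\delta_w$. So \eqref{eq:U} and \eqref{eq:sums} give
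\begin{equation}\label{eq:eta}
\eta\le e\,x_1^2+O(\epsilon),\qquad x_2\ge\frac{1-\eta}e-O(\epsilon).
\end{equation}

Fix real numbers $0\le\tau\le t\le1$. Pick each node of $X_1\setminus\{v\}$ with probability $\tau/\alpha$ and each node of $X_2$ with probability $t/\alpha$, all independently. This is possible because $\alpha>1$. Let $T$ consist of $S$ and the picked nodes. Then $v\notin T$, and
\[
\mathbb E\bigl[\alpha(|T|+4)\bigr]\le(\tau x_1+tx_2)\,n+O(\epsilon n).
\]

Let $w\in U$. Let $E_1$ be the event that no node of $B_{r-2}(w)\cap X_1$ is picked, and $E_2$ the event that no node of $B_{r-1}(w)\cap X_2$ is picked. If $E_1$ fails, then $d(T,w)\le r-2$. If $E_2$ fails or $w\in X_1$, then $d(T,w)\le r-1$. In all cases $d(T,w)\le r$. On the other hand, $d(v,w)\ge r-1$, and $d(v,w)\ge r$ if $w\in X_2$. Therefore
\[
L_v(T,w)\le\ind[E_1]+\ind[E_1\cap E_2]\cdot\ind[w\notin X_1]-\ind[w\in X_2].
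\]
The two events are independent, and $v\notin B_{r-2}(w)$. By \eqref{eq:balls}, and because $x\mapsto e^{-\tau x}$ is nonincreasing and $1$-Lipschitz on $[0,\infty)$,
\[
\Pr[E_1]\le e^{-\tau a_w}\le e^{-\tau\eta_w}+\delta_w,\qquad\Pr[E_2]\le e^{-tb_w}\le e^{-t(1-\eta_w)} .
\]
Since $\tau\le t$, we have $e^{-\tau\eta_w-t(1-\eta_w)}\ge e^{-t}$. Using this, and then the convexity of the exponential,
\begin{align*}
\mathbb E\bigl[L_v(T,w)\bigr]
&\le e^{-\tau\eta_w}+e^{-\tau\eta_w-t(1-\eta_w)}-e^{-t}\,\ind[w\in X_1]-\ind[w\in X_2]+2\delta_w\\
&\le2e^{-\tau}\eta_w+(1+e^{-t})(1-\eta_w)-e^{-t}\,\ind[w\in X_1]-\ind[w\in X_2]+2\delta_w .
\end{align*}
The nodes outside $U$ have loss at most $2$. Taking expectations in Proposition~\ref{prop:replace}, and using \eqref{eq:U} and \eqref{eq:sums}, we get
\begin{equation}\label{eq:final}
\frac{\alpha k_v}n\le(\tau-e^{-t})\,x_1-(1-t)\,x_2+2e^{-\tau}\eta+(1+e^{-t})(1-\eta)+O(\epsilon).
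\end{equation}
We choose $\tau$ and $t$ according to the value of $\eta$.

\medskip
(A) Suppose that $\eta\le1/10$. With $\tau=0$ and $t=1$, inequality \eqref{eq:final} reads
\[
\frac{\alpha k_v}n\le1+\frac1e+\frac{(e-1)\eta-x_1}e+O(\epsilon).
\]
If $x_1\ge1/5$, then $(e-1)\eta<1/5\le x_1$. If $x_1<1/5$, then \eqref{eq:eta} and $e(e-1)<5$ give $(e-1)\eta\le5x_1^2+O(\epsilon)\le x_1+O(\epsilon)$. In both cases \eqref{eq:goal} holds.

\medskip
(B) Suppose that $\eta>1/10$. Take $\tau=2/5$ and $t=\ln(5/2)=0.916\ldots$, so that $\tau=e^{-t}$. By \eqref{eq:eta} and \eqref{eq:final},
\[
\frac{\alpha k_v}n\le2e^{-2/5}\,\eta+\Bigl(\frac75-\frac{1-t}e\Bigr)(1-\eta)+O(\epsilon)\le1.341\,\eta+1.370\,(1-\eta)+O(\epsilon).
\]
This is at most $1.3671+O(\epsilon)$. Since $1+1/e=1.3678\ldots$, inequality \eqref{eq:goal} holds again.

\medskip
Dividing \eqref{eq:goal} by $\alpha$ gives $k_v\le(1+1/e)\lambda+O(\sqrt\lambda)$ under \eqref{eq:assume}. Hence $k_v\le(1+1/e)\lambda+C(1+\sqrt\lambda)$ in all cases. This bound is at most $1.37\lambda$ once $\lambda$ exceeds an absolute constant, and otherwise it is at most an absolute constant $R$.
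\end{proof}

\section{Conclusions}

In every equilibrium, three consecutive distances account for all but $O(\alpha)$ nodes as seen from any node, and three is the least number with this property. All players but one own at most $n/\alpha+5$ non-bridge links, and the clique of stars matches this up to the additive constant. Neither statement needs an assumption on the price or on the diameter.

One gap remains. For a unique median, we have only shown that the leading constant is at most $1+1/e$. The best constant valid for all players therefore lies between $1$ and $1+1/e$. By Lemma~\ref{lem:copy}, a player can exceed $n/\alpha$ by a large amount only if every node at distance at least two from her has many incident links that are bridges or are paid for by others. We do not know whether such an excess can occur in an equilibrium.

\end{document}
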